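# On the Value of Hindsight in Optimal Switching Problems with Small Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Switching strategies are often judged against the a posteriori strategy, which knows the whole future of the market. We determine what a truly optimal strategy scores in this comparison when switching costs are small. For smooth payoffs, hindsight multiplies the loss caused by switching costs by the universal constant
$$6^{-1/3}\,\Gamma(5/6)/\Gamma(7/6)\approx 0.6696,$$
whatever the dimension, the number of modes, the costs and the jump-diffusion dynamics. Equivalently, knowing the future is worth a reduction of all switching costs by a factor $1.825$. We also find the asymptotic fraction of time during which an optimal strategy disagrees with the a posteriori one. It is strictly larger than the smallest attainable fraction, so no strategy is asymptotically best both in value and in agreement with hindsight.

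## 1. Introduction

A plant manager who has computed a switching strategy wants to know how good it is. The true value function is unavailable, so a natural substitute is the profit that could have been made had the market path been known in advance. Andersson, Avelin and Olofsson [AAO25] rank regression methods in this way. Their *value capture* is the fraction of the a posteriori value that a strategy earns. Their *decision quality* is the fraction of time that it spends in the same mode as the a posteriori strategy.

No admissible strategy sees the future, so part of the shortfall in each score is unavoidable. This paper asks how large that part is: what would the optimal strategy score?

We answer the question when all switching costs are multiplied by a small parameter $\varepsilon$. Our contributions are:

- **A universal constant for hindsight.** We find the exact asymptotics of the a posteriori loss. Its ratio to the optimal adapted loss tends to an explicit constant, which depends only on the order to which competing payoffs cross (Theorem 4.1).
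- **The value without regression.** The true value, including its first correction in $\varepsilon$, can be obtained from pathwise optimization alone (Corollary 4.2).
- **The two scores conflict.** We find the asymptotic decision quality of every asymptotically optimal strategy, and prove that the best attainable decision quality is strictly higher (Theorem 4.3).

## 2. Literature overview

The a posteriori value is the perfect-information bound without penalty, in the terminology of [BSS10]. Comparisons of this kind go back to the prophet inequalities of [KS77]. For switching, the worst case is the subject of metrical task systems [BLS92], where the ratio of online to offline cost can be of order $\log^2 D$ with $D$ modes [BCR23]. We obtain an exact ratio for diffusive markets, and it does not depend on $D$.

The adapted problem with small costs is classical. The cube-root law for the width of the hysteresis band is due to Dixit [Dix91], and it reappears in trading with linear costs [LDPB12]. A recent finite-horizon bound for several modes is in [HJ26, Section 5.4]. We prove the adapted expansion in the form we need, but do not regard it as a contribution. The new results concern the a posteriori strategy.

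For two modes and constant costs, the a posteriori problem amounts to computing the truncated variation of the integrated payoff difference. Its solution by two-sided reflection is known [LG15]. Small-threshold limits have been obtained for the truncated variation of diffusions [LM13] and for the related oscillation counts of stable processes [Per21]. Here the path is the time integral of a diffusive process, and we need the *deficit* between its total and truncated variations.

Two further ideas are borrowed. Homogeneous additive functionals of Brownian motion become stable processes on the local time clock [BY87]. Stationary laws and loss rates of doubly reflected Lévy processes can be computed from exit probabilities [AP07].

Finally, it is known in machine learning that imitating a better-informed expert can be suboptimal [W+21]. Theorem 4.3 is a sharp instance of this. We have not found the a posteriori limit in Theorem 4.1, or either limit in Theorem 4.3, in the literature.

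## 3. Setup of the problem

### 3.1. Production facility setup

The market process $X$ is adapted to a filtration that satisfies the usual conditions and carries a multidimensional Brownian motion $W$. Mode $j\in\{1,\dots,D\}$ pays at rate $f_j(t)=f_j(t,X_t)$. A switch from $i$ to $j$ costs $\varepsilon c_{ij}(t)=\varepsilon c_{ij}(t,X_t)$.

To treat smooth and discontinuous payoffs together, we suppose that the modes are ranked by adapted *scores* $S^1,\dots,S^D$, with
$$\max_i f_i(t)-f_j(t)=G\big(\max_i S^i_t-S^j_t\big).$$
Here $G$ is nondecreasing, $G(0)=0$, and $G(z)/z^p\to1$ as $z\downarrow0$, for some $p\ge0$. A mode *leads* when its score is maximal.

The main example is the **smooth case**, in which $S^j=f_j$, $G(z)=z$ and $p=1$. Payoffs that jump at the edges of bands in the state space correspond to $p=0$.

**Assumption 3.1.** The following hold on $[0,T]$ for all $i\neq j$.

1. The difference $Z^{ij}=S^i-S^j$ satisfies $dZ^{ij}=b_{ij}\,dt+\sigma_{ij}\,dW+dJ^{ij}$, where $J^{ij}$ is piecewise constant with finitely many jumps. The processes $b_{ij},\sigma_{ij},J^{ij},c_{ij}$ are adapted and càdlàg.
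2. With $a_{ij}=|\sigma_{ij}|^2$,
$$\mathbb E\Big[\int_0^T(|f_i|+a_{ij})\,dt+\Big(\int_0^T|b_{ij}|\,dt+\sum_t|\Delta J^{ij}_t|\Big)^2+\sup_t c_{ij}^2\Big]<\infty .$$
3. The costs satisfy $c_{ii}=0$, $\inf_t c_{ij}>0$ and the triangle inequality.
4. There are constants $a_0,z_0>0$ such that $a_{ij}\ge a_0$ whenever $|Z^{ij}|\le z_0$.
5. The local time $L^{ij}$ of $Z^{ij}$ at zero does not charge the times at which $i$, $j$ and a third mode all lead.

We regard $L^{ij}$ as a measure on $[0,T]$. For an interval $I$, let $N^{ij}_\delta(I)$ count the upcrossings of $[0,\delta]$ by $Z^{ij}$. The standard approximations [RY99, Chapter VI], applied between jumps, give
$$L^{ij}(I)=L^{ji}(I)=\lim_{\delta\downarrow0}\frac1{2\delta}\int_I \mathbf 1_{\{|Z^{ij}|\le\delta\}}a_{ij}\,dt=\lim_{\delta\downarrow0}2\delta N^{ij}_\delta(I)\quad\text{in probability.}\tag{3.1}$$

**Remark 3.2.** The Carmona–Ludkovski experiment of [AAO25] satisfies these assumptions. Its payoffs are affine, and each $a_{ij}$ is a positive definite quadratic form in the two prices. The indifference lines avoid the origin, and a triple tie would require a zero gas price.

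### 3.2. The value functions

A *schedule* is a right-continuous step function $\mu:[0,T)\to\{1,\dots,D\}$ with finitely many switches and a prescribed initial mode $\mu(0-)$. A *strategy* is an adapted random schedule. The *regret* of a schedule on an interval $I$ is
$$R_\varepsilon(\mu;I)=\int_I\big(\max_i f_i-f_{\mu(t)}\big)\,dt+\varepsilon\sum_{t\in I}c_{\mu(t-)\mu(t)}(t).$$
We omit $I$ when it is $[0,T)$. The frictionless, true and a posteriori values are
$$V^0=\mathbb E\int_0^T\max_if_i\,dt,\qquad V(\varepsilon)=V^0-\inf_{\text{strategies}}\mathbb E R_\varepsilon(\mu),\qquad V^{\rm ap}(\varepsilon)=V^0-\mathbb E\inf_{\text{schedules}}R_\varepsilon(\mu).$$

### 3.3. Metrics and comparisons

The last infimum may be taken over rational switching times. Hence there is a measurable random schedule $\mu^{\rm ap}_\varepsilon$ whose regret is within $\varepsilon$ of it, and we fix any such choice. The value capture and decision quality of a strategy are
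$$\kappa_\varepsilon(\mu)=\frac{V^0-\mathbb ER_\varepsilon(\mu)}{V^{\rm ap}(\varepsilon)},\qquad Q_\varepsilon(\mu)=\frac1T\,\mathbb E\int_0^T\mathbf 1_{\{\mu(t)=\mu_\varepsilon^{\rm ap}(t)\}}\,dt .$$
These are the continuous-time versions of the scores in [AAO25].

## 4. Theoretical guarantees for the a posteriori benchmark

Assumption 3.1 is in force throughout. Let $K_{ij}=c_{ij}+c_{ji}$ be the round-trip cost. Let $\bar L^{ij}$ be the restriction of $L^{ij}$ to the times at which $i$ and $j$ lead.

### 4.1. Value capture

Define
$$\alpha=\frac1{2+p},\qquad \ell=\frac{(4\alpha)^\alpha}{4(1-\alpha)},\qquad \rho=\Big(\frac\alpha2\Big)^{\alpha}\,\frac{\Gamma(1-\alpha/2)}{\Gamma(1+\alpha/2)},$$
$$\Theta(I)=\ell\sum_{i<j}\int_IK_{ij}^{1-\alpha}a_{ij}^{-\alpha}\,d\bar L^{ij},\qquad \Theta=\Theta([0,T]).$$

**Theorem 4.1.** *We have $\mathbb E\Theta<\infty$. As $\varepsilon\downarrow0$,*
$$\varepsilon^{\alpha-1}\inf_{\text{schedules}}R_\varepsilon(\mu)\to\rho\,\Theta\quad\text{in }L^1,\qquad\qquad \varepsilon^{\alpha-1}\big(V^0-V(\varepsilon)\big)\to\mathbb E\Theta .$$
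*In particular, if $\mathbb E\Theta>0$, then*
$$\frac{V^0-V^{\rm ap}(\varepsilon)}{V^0-V(\varepsilon)}\to\rho .$$

The model enters only through $\Theta$. Eliminating it gives the following.

**Corollary 4.2.** *Let $\lambda=\rho^{-1/(1-\alpha)}$. Then*
$$V(\varepsilon)=V^{\rm ap}(\lambda\varepsilon)+o(\varepsilon^{1-\alpha})=V^0-\rho^{-1}\big(V^0-V^{\rm ap}(\varepsilon)\big)+o(\varepsilon^{1-\alpha}).$$
*If $V^0>0$, the best possible value capture is*
$$\sup_\mu\kappa_\varepsilon(\mu)=1-(\rho^{-1}-1)\,\frac{V^0-V^{\rm ap}(\varepsilon)}{V^0}+o(\varepsilon^{1-\alpha}).$$

| Payoffs | Order of the loss | $\rho$ | $\lambda$ |
|---|---|---|---|
| Smooth ($p=1$) | $\varepsilon^{2/3}$ | $6^{-1/3}\Gamma(5/6)/\Gamma(7/6)\approx0.6696$ | $\approx1.825$ |
| Banded ($p=0$) | $\varepsilon^{1/2}$ | $2\,\Gamma(3/4)/\Gamma(1/4)\approx0.6760$ | $\approx2.188$ |

### 4.2. Decision quality

In the smooth case, put
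$$\Lambda(I)=\sum_{i<j}\int_IK_{ij}^{1/3}a_{ij}^{-2/3}\,d\bar L^{ij},\qquad\bar\Lambda=\frac1T\,\mathbb E\Lambda([0,T]).$$

**Theorem 4.3.** *There are absolute constants $0<q_*<q<\infty$, given in (C.1), such that the following holds in the smooth case.*

*(a) If the strategies $\mu_\varepsilon$ have expected payoff $V(\varepsilon)-o(\varepsilon^{2/3})$, then*
$$Q_\varepsilon(\mu_\varepsilon)=1-q\,\bar\Lambda\,\varepsilon^{1/3}+o(\varepsilon^{1/3}).$$

*(b) The best decision quality among all strategies is*
$$\sup_\mu Q_\varepsilon(\mu)=1-q_*\bar\Lambda\,\varepsilon^{1/3}+o(\varepsilon^{1/3}).$$

Thus, when $\bar\Lambda>0$, no family of strategies attains the first correction of both the best value capture and the best decision quality.

## 5. Discussion and conclusion

### 5.1. Interpretation

Near a tie, the difference of the two leading scores is a time-changed Brownian motion. An adapted manager reacts to the *height* of its excursions. A manager with hindsight reacts to their *area*. On the local time clock, the signed areas are the jumps of a symmetric $\alpha$-stable process, and $\rho$ comes from reflecting this process in an interval whose length is the round-trip cost.

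### 5.2. Implications

A value capture should be compared with the ceiling in Corollary 4.2. That ceiling needs only the pathwise optimization already used for the benchmark.

Decision quality needs more care. By Theorem 4.3, a method whose score exceeds that of the optimal strategy at order $\varepsilon^{1/3}$ must lose value at order $\varepsilon^{2/3}$.

### 5.3. Limitations

The results are asymptotic and in continuous time. We give no rate for the remainders and do not treat a joint limit with a time grid. The constants $q$ and $q_*$ are expressed as Brownian expectations, not in closed form. The banded experiment of [AAO25] has the form $p=0$ inside its banded region, but its ties outside that region are not covered.

## References

- [AAO25] M. Andersson, B. Avelin, M. Olofsson. On the effectiveness of classical regression methods for optimal switching problems. arXiv:2506.15436.
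- [AP07] S. Asmussen, M. Pihlsgård. Loss rates for Lévy processes with two reflecting barriers. *Math. Oper. Res.* 32 (2007).
- [BCR23] S. Bubeck, C. Coester, Y. Rabani. The randomized $k$-server conjecture is false! *STOC* (2023).
- [BGR61] R. M. Blumenthal, R. K. Getoor, D. B. Ray. On the distribution of first hits for the symmetric stable processes. *Trans. Amer. Math. Soc.* 99 (1961).
- [BLS92] A. Borodin, N. Linial, M. Saks. An optimal on-line algorithm for metrical task system. *J. ACM* 39 (1992).
- [BSS10] D. B. Brown, J. E. Smith, P. Sun. Information relaxations and duality in stochastic dynamic programs. *Oper. Res.* 58 (2010).
- [BY87] P. Biane, M. Yor. Valeurs principales associées aux temps locaux browniens. *Bull. Sci. Math.* 111 (1987).
- [Dix91] A. Dixit. Analytical approximations in models of hysteresis. *Rev. Econ. Stud.* 58 (1991).
- [GY03] A. Göing-Jaeschke, M. Yor. A survey and some generalizations of Bessel processes. *Bernoulli* 9 (2003).
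- [HJ26] G. Ha, J. Jeon. Consumption and investment with multiple job-switching opportunities. arXiv:2611.00900.
- [KS77] U. Krengel, L. Sucheston. Semiamarts and finite values. *Bull. Amer. Math. Soc.* 83 (1977).
- [LDPB12] J. de Lataillade, C. Deremble, M. Potters, J.-P. Bouchaud. Optimal trading with linear costs. *J. Investment Strategies* 1 (2012).
- [LG15] R. Łochowski, R. Ghomrasni. The play operator, the truncated variation and the generalisation of the Jordan decomposition. *Math. Methods Appl. Sci.* 38 (2015).
- [LM13] R. Łochowski, P. Miłoś. On truncated variation, upward truncated variation and downward truncated variation for diffusions. *Stochastic Process. Appl.* 123 (2013).
- [Per21] D. Perez. $\zeta$-functions and the topology of superlevel sets of stochastic processes. arXiv:2110.10982.
- [RY99] D. Revuz, M. Yor. *Continuous Martingales and Brownian Motion*, 3rd ed. Springer, 1999.
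- [W+21] L. Weihs et al. Bridging the imitation gap by adaptive insubordination. *NeurIPS* (2021).

## Appendix A. The Brownian problem

We first solve a model problem with two modes. Let $B$ be a real Brownian motion in a filtration $(\mathcal G_t)$, with any starting point. Write $L^x$ for its local times, $L=L^0$, and $\tau_l$ for the inverse of $L$. Recall that $\mathbb EL^x_{\tau_1}=1$ for all $x$ when $B_0=0$.

Put $g(x)=\operatorname{sign}(x)|x|^p$, with positive and negative parts $g^\pm$, and let $A_t=\int_0^tg(B_s)\,ds$. In this problem, schedules $m$ take values in $\{0,1\}$, and mode $1$ is better when $B>0$. With round-trip cost $k$, the regret up to time $u$ is
$$H_k(m;u)=\int_0^u\big[(1-m)g^+(B)+m\,g^-(B)\big]dt+\frac k2\,\#\{\text{switches in }(0,u]\}.$$

**Scaling.** Replacing $B_t$ by $k^{-\alpha}B_{k^{2\alpha}t}$ reduces $k$ to $1$. It divides regret by $k$, local time by $k^\alpha$, and time by $k^{2\alpha}$. A law of large numbers along $\tau_l$ for $k=1$ therefore gives a limit in probability at each fixed $\tau_l$ as $k\downarrow0$.

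For quantities that are nondecreasing in time, this limit extends to every finite random time $u$, with $L_u$ in place of $l$. Indeed, $\tau_l\le u\le\tau_{l'}$ whenever $l<L_u<l'$.

Both optimization problems are solved by the same identity.

**Lemma A.1.** *Suppose that $dA=dY+dU^+-dU^-+dM$, where all terms are continuous, $Y\in[0,k]$, and $U^\pm$ are nondecreasing with $U_0^\pm=0$. Define the nonnegative* slack
$$\operatorname{sl}(m;u)=\int_0^u(1-m)\,dU^++\int_0^um\,dU^-+\sum_{0\to1}Y_t+\sum_{1\to0}(k-Y_t),$$
*where the sums run over the switches in $(0,u]$ in the indicated direction. Then*
$$H_k(m;u)=\int_0^ug^+(B)\,dt-U^+_u+\operatorname{sl}(m;u)-\int_0^um\,dM+\big[m\,(k/2-Y)\big]_0^u.$$

*Proof.* The running regret is $\int g^+dt-\int m\,dA$. Insert the decomposition of $dA$ and use
$$\int m\,dY=[mY]-\sum_{0\to1}Y+\sum_{1\to0}Y.$$
The switching cost equals $k\,\#\{1\to0\}+\frac k2[m]$. Adding the two gives the identity. ∎

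The last term of the identity is at most $k$ in absolute value. We use two decompositions.

**The adapted decomposition.** Let $\delta=(k/4\alpha)^\alpha$ and $Y=y(B)$, where
$$y(x)=\frac k2-\frac2{p+1}\int_0^x\big(\delta^{p+1}-|z|^{p+1}\big)_+\,dz .$$
Then $y=0$ exactly on $[\delta,\infty)$ and $y=k$ exactly on $(-\infty,-\delta]$. Moreover, $y''/2=g\,\mathbf 1_{(-\delta,\delta)}$ almost everywhere. Itô's formula gives the decomposition with
$$dU^\pm=g^\pm(B)\mathbf 1_{\{|B|\ge\delta\}}dt,\qquad dM=-y'(B)\,dB.$$
The schedule $m_k^{\rm ad}$ that moves to $1$ at level $\delta$ and to $0$ at level $-\delta$ has zero slack.

**The a posteriori decomposition.** Take $M=0$, and let $Y$ be the Skorokhod reflection of $A$ in $[0,k]$. Since $A$ is absolutely continuous,
$$dU^+=g^+(B)\mathbf 1_{\{Y=k\}}dt,\qquad dU^-=g^-(B)\mathbf 1_{\{Y=0\}}dt.$$
Let $m^{\rm ap}_k(t)=1$ if the first endpoint of $[0,k]$ that $Y$ visits from time $t$ onwards is $k$, and $0$ otherwise. We take the right-continuous version. This schedule has zero slack.

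**Initial conditions.** If $B_0=0$, we extend $B$ to negative times by an independent Brownian motion, which we include in $\mathcal G_0$. The excursions then form a Poisson point process indexed by $\mathbb R$. Hence the shifts by $\tau_l$ preserve the law of $B$, and the shift by $\tau_1$ is ergodic.

An excursion whose area $\int|g(B)|\,dt$ exceeds $k$ forces the reflected process to an endpoint, whatever its earlier value. Such excursions occur arbitrarily far in the past, as do visits to $\pm\delta$. So $Y$, $m_k^{\rm ap}$ and $m_k^{\rm ad}$ are defined on all of $\mathbb R$ and commute with the shifts.

For a general starting point, we use this construction after the first zero $T_0$ of $B$. Before $T_0$, both schedules stay in the better mode.

The next lemma produces the constant $\rho$.

**Lemma A.2.** *Let $B_0=0$ and $k=1$. In the a posteriori decomposition, $Y_0$ has the $\mathrm{Beta}(\alpha/2,\alpha/2)$ law, and*
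$$\mathbb E\int_0^{\tau_1}g^+(B)\mathbf 1_{\{Y<1\}}\,dt=\rho\ell .$$

*Proof. Excursion areas.* Start a Brownian motion at $x>0$ and stop it at zero. By Itô's formula, $2\alpha B^{1/(2\alpha)}$, run on the clock $A$, is a Bessel process of index $-\alpha$. Such a process started at $z$ hits zero at a time distributed as $z^2/(2\gamma_\alpha)$, where $\gamma_\alpha$ is a standard gamma variable of shape $\alpha$ [GY03]. Therefore
$$\mathbb P_x(A_{T_0}>r)=\mathbb P\big(\gamma_\alpha<2\alpha^2x^{1/\alpha}/r\big).\tag{A.1}$$
Excursions that reach $x$ occur at rate $1/(2x)$ in local time. Multiplying (A.1) by this rate and letting $x\downarrow0$, we find that positive excursions of area greater than $r$ occur at rate
$$\bar\nu(r)=\frac{(2\alpha^2)^\alpha}{2\,\Gamma(1+\alpha)}\,r^{-\alpha}.$$
In particular, $l\mapsto A_{\tau_l}$ is a symmetric $\alpha$-stable process in both directions of time.

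*The stationary law.* Fix $y\in(0,1)$. Let $t_0$ be the last negative time at which $y+A_t\in\{0,1\}$. On $[t_0,0]$, the path $y+A$ solves the reflection problem with no pushing. Reflection is monotone in the initial value. Thus $Y_0\le y$ if $y+A_{t_0}=1$, and $Y_0\ge y$ otherwise. It follows that
$$\mathbb P(Y_0<y)\le\mathbb P(y+A_{t_0}=1)\le\mathbb P(Y_0\le y).$$
Since $A$ is monotone during each excursion, the middle term is the probability that a symmetric $\alpha$-stable process started at $y$ leaves $(0,1)$ upwards. By [BGR61], this equals
$$\frac{\Gamma(\alpha)}{\Gamma(\alpha/2)^2}\int_0^y\big(z(1-z)\big)^{\alpha/2-1}dz .$$

*The mean.* A positive excursion of area $r$ that starts with $Y=y$ contributes $\min(r,1-y)$ to the integral. By the compensation formula and stationarity, the required expectation is
$$\mathbb E\int_0^{1-Y_0}\bar\nu(r)\,dr=\frac{(2\alpha^2)^\alpha}{2(1-\alpha)\Gamma(1+\alpha)}\cdot\frac{\Gamma(\alpha)\Gamma(1-\alpha/2)}{\Gamma(\alpha/2)}=\rho\ell .\qquad∎$$

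Below, $o_P(1)$ denotes a term that tends to zero in probability as the cost tends to zero.

**Proposition A.3.** *Let $u$ be a finite random time and let $m_k$ be random schedules.*

*(i) We have $k^{\alpha-1}H_k(m_k;u)=\rho\ell L_u+k^{\alpha-1}\operatorname{sl}(m_k;u)+o_P(1)$, with the a posteriori slack. If $B_0\ne0$, the slack is counted from $T_0$, and the regret before $T_0\wedge u$ is added to it.*

*(ii) If the $m_k$ are adapted, then $k^{\alpha-1}H_k(m_k;u)=\ell L_u+k^{\alpha-1}\operatorname{sl}(m_k;u)+o_P(1)$, with the adapted slack.*

*Proof.* Part (i) follows from Lemmas A.1 and A.2, the ergodic theorem and scaling.

For (ii), the occupation formula and continuity of local time give
$$\int_0^ug^+(B)\,dt-U_u^+=\int_0^\delta x^pL^x_u\,dx=\frac{\delta^{p+1}}{p+1}\big(L_u+o(1)\big),$$
and $\delta^{p+1}/(p+1)=\ell k^{1-\alpha}$. On each bounded time interval, the martingale $\int m_k\,dM$ has expected quadratic variation $O(\delta^{2p+3})$. By Doob's inequality, its supremum there is $\delta^{p+1}o_P(1)$. Now apply Lemma A.1. ∎

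By conditioning, these results and those in Appendix C also apply when $k=\varepsilon k_0$, with $k_0>0$ measurable with respect to $\mathcal G_0$.

## Appendix B. Proof of Theorem 4.1

We cut $[0,T)$ into short cells. Cells that carry almost all of the relevant local time are compared with the Brownian problem, and a crude rule controls the others.

Here $C$ denotes a finite random constant that does not depend on $\varepsilon$, on the cell, or on the parameters $n,\eta$ introduced below.

### B.1. A crude rule

Call a mode $i$ *active* in $I$ if $\inf_I(\max_jS^j-S^i)=0$. Let $L^{\rm act}(I)$ be the sum of $L^{ij}(I)$ over pairs of active modes.

Given adapted, piecewise constant thresholds $\delta_{ij}>0$, the *threshold rule* moves to a leader at time $0$. Afterwards it moves from its current mode $i$ to a leader as soon as $Z^{ji}\ge\delta_{ij}$ for some $j$. Write $\mu^0_\varepsilon$ for the rule with all thresholds equal to $\varepsilon^\alpha$.

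**Lemma B.1.** *Suppose that $\varepsilon^\alpha/\Xi\le\delta_{ij}\le\Xi\varepsilon^\alpha$ for a finite random variable $\Xi$. Then the threshold rule satisfies*
$$\varepsilon^{\alpha-1}R_\varepsilon(\mu;I)\le C\,L^{\rm act}(I)+o_P(1).$$
*The variables $\delta^{-1}\int_0^T\mathbf 1_{\{|Z^{ij}|\le\delta\}}dt$, $\delta\le z_0$, are bounded in $L^2$. The variables $\varepsilon^{\alpha-1}R_\varepsilon(\mu^0_\varepsilon)$ are uniformly integrable for small $\varepsilon$.*

*Proof.* We may take $\Xi$ to be integer-valued. The current mode trails the leader by at most $\Xi\varepsilon^\alpha$, so for small $\varepsilon$ only active modes are used in $I$. The running regret is at most $G(\Xi\varepsilon^\alpha)$ times the time during which some active pair has $|Z^{ij}|\le\Xi\varepsilon^\alpha$.

Apart from the first switch in $I$, each switch from $i$ to $j$ completes an upcrossing of $[0,\varepsilon^\alpha/\Xi]$ by $Z^{ji}$. Since $\alpha(p+1)=1-\alpha$, the first claim follows from (3.1).

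Write $Z=Z^{ij}$. By the Meyer–Tanaka formula and Assumption 3.1(2), its local times are bounded in $L^2$, uniformly in the level. The occupation formula and Assumption 3.1(4) give the second claim.

Let $h$ be the predictable indicator of the upcrossing intervals of $[0,\delta]$. Since $d(Z^+)\ge\mathbf 1_{\{Z_->0\}}dZ$,
$$\delta N^{ij}_\delta\le\int h\,d(Z^+)\le|Z_T-Z_0|-\int(1-h)\mathbf 1_{\{Z_->0\}}\,dZ .$$
Thus $\delta N_\delta^{ij}$ is bounded in $L^2$. Its product with the square-integrable variable $c^*=\max_{i,j}\sup_tc_{ij}$ is therefore uniformly integrable. This proves the last claim. ∎

### B.2. Good cells

Fix $\eta\in(0,1)$. Choose $z_\eta\in(0,z_0]$ such that $G(z)$ is within a factor $1+\eta$ of $z^p$ on $(0,z_\eta]$. Divide $[0,T)$ into $n$ equal cells.

A cell $I=[s,s')$ is *good*, with pair $i<j$, if the following hold throughout $[s,s']$:

- no score difference jumps, and $i$ and $j$ score strictly higher than all other modes;
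- $|Z^{ij}|\le z_\eta$ and $|b_{ij}|\le n$;
- $a_{ij}$ and all the costs stay within a factor $1+\eta$ of their values at $s$.

All other cells are *bad*.

**Lemma B.2.** *As $n\to\infty$, almost surely $\sum_{I\text{ bad}}L^{\rm act}(I)\to0$. The same holds with $\Theta$ or $\Lambda$ in place of $L^{\rm act}$.*

*Proof.* For $L^{ij}$-almost every $t$, all the processes involved are continuous at $t$, and $Z^{ij}_t=0$. By Assumption 3.1(5), either neither of $i,j$ leads at $t$, or they are the only leaders.

For large $n$, in the first case they are inactive in the cell containing $t$. In the second case that cell is good. Dominated convergence proves the first claim. The second follows from $\Theta(I)+\Lambda(I)\le CL^{\rm act}(I)$. ∎

Fix a cell and a pair. Follow the continuous part of $Z^{ij}$, starting from $Z^{ij}_s$, until $s'$ or until the first time that $a_{ij}<a_0$ or $|b_{ij}|>n$. Continue it afterwards with the increments of a coordinate of $W$.

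Girsanov's theorem, with a bounded integrand, removes the drift under an equivalent measure. Such a change of measure does not affect convergence in probability. By the Dambis–Dubins–Schwarz theorem, the resulting process is a time-changed Brownian motion $B$. On the event that the cell is good with this pair,
$$Z^{ij}_t=B_{v(t)},\qquad v(t)=\int_s^ta_{ij}\,dr,\qquad L_u=L^{ij}(I)\quad\text{for }u=v(s').$$
Put $\bar a=\max(a_{ij}(s),a_0)$ and $k=\varepsilon K_{ij}(s)\bar a$.

The *projection* $m$ of a schedule $\mu$ is defined as follows. We set $m(v(t))=1$ if the most recent of the modes $i,j$ used by $\mu$ in $[s,t]$ is $i$, and $m(v(t))=0$ otherwise. If $\mu$ is adapted, then $m$ is adapted to the time-changed filtration.

**Lemma B.3.** *On a good cell,*
$$R_\varepsilon(\mu;I)\ge(1+\eta)^{-2}\,\bar a^{-1}H_k(m;u)-C\varepsilon.$$
*If $\mu$ uses only $i$ and $j$ on $I$, then also*
$$R_\varepsilon(\mu;I)\le(1+\eta)^{2}\,\bar a^{-1}H_k(m;u)+C\varepsilon .$$
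*Moreover, $\bar a^{-1}k^{1-\alpha}\ell L_u$ is within a factor $1+\eta$ of $\varepsilon^{1-\alpha}\Theta(I)$.*

*Proof.* Every third mode has running regret at least as large as those of $i$ and $j$. So projecting does not increase the running regret. Replacing $G(z)$ by $z^p$, and $dt$ by $dv/\bar a$, each changes it by at most a factor $1+\eta$.

Apart possibly from the first, the switches of $m$ correspond to disjoint chains of switches of $\mu$, alternately from $i$ to $j$ and from $j$ to $i$. By the triangle inequality at time $s$, two consecutive chains cost at least $(1+\eta)^{-1}\varepsilon K_{ij}(s)$. If only $i$ and $j$ are used, they cost at most $(1+\eta)\varepsilon K_{ij}(s)$.

The last claim follows from the definition of $\Theta$. ∎

### B.3. Completion of the proof

*Lower bounds.* Let $I'$ be a cell of any partition, and let $\mu_\varepsilon$ be any random schedules. Refine the partition, and apply Lemma B.3 and Proposition A.3(i) on its good cells. This gives
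$$\varepsilon^{\alpha-1}R_\varepsilon(\mu_\varepsilon;I')\ge(1+\eta)^{-3}\rho\sum_{I\subset I'\text{ good}}\Theta(I)-o_P(1).$$
Let $n\to\infty$ and then $\eta\to0$. Arguing in the same way with Proposition A.3(ii), we obtain
$$\varepsilon^{\alpha-1}R_\varepsilon(\mu_\varepsilon;I')\ge\begin{cases}\rho\,\Theta(I')-o_P(1)&\text{for all schedules,}\\ \Theta(I')-o_P(1)&\text{for strategies.}\end{cases}\tag{B.1}$$

*The a posteriori upper bound.* Use $m_k^{\rm ap}$ on good cells and $\mu^0_\varepsilon$ on bad cells. Joining the pieces costs at most $Cn\varepsilon$. Hence
$$\varepsilon^{\alpha-1}\inf_\mu R_\varepsilon(\mu)\le(1+\eta)^3\rho\,\Theta+C\sum_{I\text{ bad}}L^{\rm act}(I)+o_P(1).\tag{B.2}$$
Together with (B.1) and Lemma B.2, this proves convergence to $\rho\Theta$ in probability. Since $\inf_\mu R_\varepsilon(\mu)\le R_\varepsilon(\mu_\varepsilon^0)$, Lemma B.1 gives convergence in $L^1$, and also $\mathbb E\Theta<\infty$.

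*The adapted upper bound.* Use the threshold rule with $\delta_{ij}=(k/4\alpha)^\alpha$, where $k$ is computed for each pair at the start of each cell. Lemma B.1 applies with $\Xi$ independent of $n$.

On a good cell and for small $\varepsilon$, this rule uses only $i$ and $j$, and its projection has zero adapted slack. Its regret therefore satisfies the bound in (B.2) with $1$ in place of $\rho$. A diagonal choice of $n$ gives strategies $\mu_\varepsilon$ with
$$\xi_\varepsilon:=\varepsilon^{\alpha-1}R_\varepsilon(\mu_\varepsilon)\le\Theta+o_P(1).$$

To pass to expectations, fix $h>0$. Follow $\mu_\varepsilon$ until its accumulated regret reaches $h\varepsilon^{1-\alpha}$, and follow $\mu^0_\varepsilon$ from then on. The normalized regret of this strategy is at most
$$\min(\xi_\varepsilon,h)+\mathbf 1_{\{\xi_\varepsilon\ge h\}}\big(\varepsilon^{\alpha-1}R_\varepsilon(\mu^0_\varepsilon)+\varepsilon^\alpha c^*\big).$$
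Take expectations, let $\varepsilon\to0$, and then let $h\to\infty$. Uniform integrability gives $\limsup\varepsilon^{\alpha-1}(V^0-V(\varepsilon))\le\mathbb E\Theta$. The matching lower bound follows from (B.1) and Fatou's lemma. ∎

## Appendix C. Proof of Theorem 4.3

Now $p=1$ and $\alpha=1/3$. We first show that nearly optimal schedules are close to the reference schedules of Appendix A. We then compare the reference schedules with each other. Write
$$\operatorname{dis}(m,m';u)=\int_0^u\mathbf 1_{\{m\ne m'\}}\,dt.$$

### C.1. Stability

**Lemma C.1.** *Let $B_0=0$ and $k=1$. Almost surely, in each of the two decompositions, the reference schedule is the only schedule on $\mathbb R$ with locally finitely many switches and zero slack.*

*Proof.* Let $m$ have zero slack. In the adapted decomposition, $m=1$ almost everywhere on $\{B\ge\delta\}$. After a passage from $-\delta$ to $\delta$, the path immediately exceeds $\delta$, so $m=1$ at the passage time. It cannot switch down before $B$ returns to $-\delta$. By symmetry, $m=m^{\rm ad}$.

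For the a posteriori decomposition, we first show that the values of $A$ at two distinct local extrema never differ by $0$ or $1$. Take two disjoint compact intervals with rational endpoints. Let $\phi$ be a smooth function of integral one, supported between them and away from $0$.

We can write $B=B'+N\phi$, where $N$ is a nondegenerate Gaussian variable independent of $B'$. The difference between extrema of $A$ on the two intervals is then $N$ plus a function of $B'$. Its law has no atoms, which proves the claim.

Let $t_1$ be the end of a passage of $Y$ from $1$ to $0$. Let $t_0$ be the last earlier time, and $t_2$ the first later time, at which $Y=1$. Then $t_0$ is a local maximum of $A$, and $A_{t_1}=A_{t_0}-1$. So $t_1$ is not a local minimum, although $A>A_{t_1}$ just before $t_1$. Hence $A$ attains its minimum over $[t_1,t_2]$ at a unique interior time $t_*$.

On this interval,
$$U^-_t-U^-_{t_1}=A_{t_1}-\min_{[t_1,t]}A.$$
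Thus $U^-$ increases in every left neighbourhood of $t_*$, and $Y>0$ on $(t_*,t_2]$. It follows that $m^{\rm ap}$ switches up at $t_*$, and that $m(t_*-)=0$.

Symmetrically, $m(t^*-)=1$ at the next switching time $t^*$ of $m^{\rm ap}$. Since $Y>0$ on $(t_*,t^*)$, the schedule $m$ cannot switch up there. So $m=1$ on $[t_*,t^*)$, and symmetry completes the proof. ∎

**Lemma C.2.** *For every $\zeta>0$ there is a deterministic $C_\zeta\ge1$ such that, for all finite random times $u$ and random schedules $m_k$,*
$$k^{-1/3}\operatorname{dis}(m_k,m_k^{\rm ap};u)\le\zeta L_u+C_\zeta\big(k^{-2/3}H_k(m_k;u)-\rho\ell L_u\big)+o_P(1).$$
*For adapted $m_k$, the same holds with $m_k^{\rm ad}$ and $\ell$ in place of $m_k^{\rm ap}$ and $\rho\ell$.*

*Proof.* Let $m^*$ be the reference schedule. First take $B_0=0$ and $k=1$, and fix $r>0$. Let $T'_j$ be the time in $[\tau_j,\tau_{j+1}]$ during which $|B|\le r$, so that $\mathbb ET'_j=2r$.

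Let $\Psi_{n,j}\le T_j'$ be the supremum of the part of this time during which $m\neq m^*$, over all $m$ whose slack on $(\tau_{j-n},\tau_{j+n}]$ is at most $1/n$. This supremum is universally measurable.

We claim that $\Psi_{n,0}\to0$ almost surely. If the slack is at most $1/2$, then $Y$ changes by at least $1/2$ between consecutive switches. Switches are therefore uniformly separated on compact sets. So any sequence of competitors with $n\to\infty$ has a subsequence whose switching times converge locally. The limit has zero slack, by continuity of $Y$ and $U^\pm$, and equals $m^*$ by Lemma C.1. This proves the claim.

We can now choose $h$ and $n$ such that $\mathbb E[\Psi_{n,0}+(T'_0-h)_+]\le\zeta/2$. For an integer $l$, at most $2n$ of the windows with $0\le j<l$ are not contained in $[0,\tau_l]$. At most $2n^2\operatorname{sl}(m;\tau_l)$ of the others carry slack greater than $1/n$. Thus
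$$\int_0^{\tau_l}\mathbf 1_{\{m\ne m^*,\,|B|\le r\}}dt\le\sum_{j=0}^{l-1}\big(\Psi_{n,j}+(T'_j-h)_+\big)+h\big(2n+2n^2\operatorname{sl}(m;\tau_l)\big).$$

Continue $m_k$ by the reference schedule after time $u$, which adds at most $k$ to its slack. By the ergodic theorem and scaling, the times with $|B|\le rk^{1/3}$ contribute at most
$$\tfrac\zeta2L_u+2n^2h\,k^{-2/3}\operatorname{sl}(m_k;u)+o_P(1)$$
to the left side of the lemma.

At any other time of disagreement, one of the two schedules has running regret at least $rk^{1/3}$. These times contribute at most
$$r^{-1}k^{-2/3}\big(H_k(m_k;u)+H_k(m^*;u)\big).$$
Choose $r=4\ell/\zeta$ and apply Proposition A.3.

For a general starting point, the disagreement before $T_0\wedge u$ is at most
$$\int_0^{T_0}\mathbf 1_{\{|B|\le k^{1/3}\}}dt+k^{-1/3}H_k(m_k;T_0\wedge u).$$
The first term is $o(k^{1/3})$ because $L_{T_0}=0$. The second is covered by the right side of the lemma. ∎

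### C.2. The constants

Let $B_0=0$ and $k=1$, and let $Y$ be the reflected process. Put $\pi_t=\mathbb P(m^{\rm ap}_t=1\mid\mathcal G_t)$. By the Markov property, $\pi_t$ is a function of $(Y_t,B_t)$. When $0<Y_t<1$, it is the probability that integrated Brownian motion with position $Y_t$ and velocity $B_t$ reaches $1$ before $0$. Otherwise it equals $Y_t$. Define
$$q=\mathbb E\int_0^{\tau_1}|m^{\rm ad}_t-\pi_t|\,dt,\qquad q_*=\mathbb E\int_0^{\tau_1}\min(\pi_t,1-\pi_t)\,dt.\tag{C.1}$$
Let $m^{\rm b}=\mathbf 1_{\{\pi>1/2\}}$ be the best guess of the a posteriori mode. For general $k$ and $B_0$, define $m_k^{\rm b}$ by scaling after $T_0$, and as the better mode before $T_0$.

**Lemma C.3.** *We have $0<q_*<q<\infty$. For every finite random time $u$,*
$$k^{-1/3}\operatorname{dis}(m_k^{\rm ad},m_k^{\rm ap};u)=qL_u+o_P(1).$$
*All progressively measurable $\{0,1\}$-valued processes $m_k$ satisfy*
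$$k^{-1/3}\operatorname{dis}(m_k,m_k^{\rm ap};u)\ge q_*L_u-o_P(1),$$
*and equality holds for $m_k^{\rm b}$.*

*Proof.* It suffices to treat $B_0=0$. Split according to whether $|B|\le1$. Lemma A.2 and symmetry then give
$$\mathbb E\int_0^{\tau_1}\mathbf 1_{\{0<Y<1\}}\,dt\le2+2\rho\ell.\tag{C.2}$$
At almost every time with $Y\in\{0,1\}$ and $|B|\ge\delta$, both $m^{\rm ad}$ and $\pi$ equal the better mode. Hence $q<\infty$. By the support theorem, $0<\pi<1$ whenever $0<Y<1$. Hence $q_*>0$.

Suppose that $B_t=x>0$ and $Y_t>0$. If the remaining area of the current excursion exceeds $1$, then $m_t^{\rm ap}=1$. By (A.1),
$$\pi_t\ge\mathbb P(\gamma_{1/3}<2x^3/9).$$
At $x=\delta=(3/4)^{1/3}$, the right side is
$$\mathbb P(\gamma_{1/3}<1/6)\ge\frac{e^{-1/6}\,6^{-1/3}}{\Gamma(4/3)}>0.52 .$$
So $\pi>1/2$ at almost all times when $B$ is slightly below $\delta$. Before $\tau_1$, the path spends positive expected time there with $m^{\rm ad}=0$. Therefore $q>q_*$.

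For a progressively measurable $m$, put
$$\xi_t=\big(|m_t-m_t^{\rm ap}|-|m_t-\pi_t|\big)\mathbf 1_{\{t<\tau_l\}}=(1-2m_t)(m^{\rm ap}_t-\pi_t)\mathbf 1_{\{t<\tau_l\}}.$$
Then $|\xi_t|\le1$ and $\mathbb E[\xi_t\mid\mathcal G_t]=0$. The value $\xi_s$ is known at the first time $\vartheta_s\ge s$ at which $Y\in\{0,1\}$. So for $s<t$,
$$|\mathbb E\xi_s\xi_t|\le\mathbb P(s<\tau_l,\ \vartheta_s>t).$$

Given $\mathcal G_t$, the increment $A_{t+1}-A_t$ is Gaussian with variance $1/3$. It therefore exceeds $1$ in absolute value with probability bounded below. Consequently, $\mathbb E[\vartheta_s-s\mid\mathcal G_s]$ is at most a constant times $\mathbf 1_{\{0<Y_s<1\}}$. By (C.2),
$$\mathbb E\Big(\int_0^\infty\xi_t\,dt\Big)^2=O(l),$$
uniformly in $m$.

We may thus replace $\operatorname{dis}(m,m^{\rm ap};\tau_l)$ by $\int_0^{\tau_l}|m-\pi|\,dt$. The integrand is at least $\min(\pi,1-\pi)$, with equality for $m^{\rm b}$. The ergodic theorem and scaling give the stated limits. ∎

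### C.3. Completion of the proof

Put
$$\Delta(\mu;I)=\varepsilon^{-1/3}\int_I\mathbf 1_{\{\mu\ne\mu_\varepsilon^{\rm ap}\}}dt,\qquad \Omega(\mu;I)=\varepsilon^{-1/3}\int_I\mathbf 1_{\{\mu\text{ does not lead}\}}dt.$$
Ties occupy zero time, so $\Delta(\mu;I)\le\Omega(\mu;I)+\Omega(\mu_\varepsilon^{\rm ap};I)$. Also,
$$\Omega(\mu;I)\le\varepsilon^{-1/3}\sum_{i<j}\int_I\mathbf 1_{\{|Z^{ij}|\le\varepsilon^{1/3}\}}dt+\varepsilon^{-2/3}R_\varepsilon(\mu;I).\tag{C.3}$$
For small $\varepsilon$, only active pairs are needed in this sum.

*Part (a).* The variables $\varepsilon^{-2/3}R_\varepsilon(\mu_\varepsilon)$ are nonnegative and at least $\Theta-o_P(1)$, and their means tend to $\mathbb E\Theta$. So they converge to $\Theta$ in $L^1$. Since (B.1) holds on every cell and the totals converge,
$$\varepsilon^{-2/3}R_\varepsilon(\mu_\varepsilon;I)\to\Theta(I),\qquad\varepsilon^{-2/3}R_\varepsilon(\mu^{\rm ap}_\varepsilon;I)\to\rho\,\Theta(I)\tag{C.4}$$
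in probability on every cell. By (C.3), a bad cell has $\Delta(\mu_\varepsilon;I)\le CL^{\rm act}(I)+o_P(1)$. By (C.3) and Lemma B.1, the variables $\Delta(\mu_\varepsilon;[0,T))$ are uniformly integrable.

On a good cell, the running regret of third modes is bounded away from zero. By (C.4), both schedules use them for a time $\varepsilon^{1/3}o_P(1)$.

By (C.4) and Lemma B.3, for each of the two projections the bracket in Lemma C.2 is at most
$$\big((1+\eta)^3-1\big)\ell L_u+o_P(1)\le3\eta L_u+o_P(1).$$
Each projection therefore differs from its reference schedule for a time at most
$$k^{1/3}\big((\zeta+3\eta C_\zeta)L_u+o_P(1)\big).\tag{C.5}$$

Apply Lemma C.3 and undo the time change. Since $\bar a^{-1}k^{1/3}L_u$ is within a factor $1+\eta$ of $\varepsilon^{1/3}\Lambda(I)$, we get
$$|\Delta(\mu_\varepsilon;I)-q\Lambda(I)|\le\beta\Lambda(I)+o_P(1),$$
where $\beta$ is an absolute constant times $\zeta+\eta C_\zeta$.

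Sum over the cells. Let $n\to\infty$, then $\eta\to0$, and then $\zeta\to0$. This gives $\Delta(\mu_\varepsilon;[0,T))\to q\Lambda([0,T])$ in probability, and hence in $L^1$. Part (a) follows.

*Part (b), the bound for all strategies.* Let $\mu_\varepsilon$ now be arbitrary strategies. On a good cell, their projections agree with those of $\mu_\varepsilon^{\rm ap}$ whenever $\mu_\varepsilon=\mu^{\rm ap}_\varepsilon\in\{i,j\}$. So (C.5) for $\mu_\varepsilon^{\rm ap}$ and Lemma C.3 give
$$\Delta(\mu_\varepsilon;I)\ge(q_*-\beta)\Lambda(I)-o_P(1).$$
Taking the same limits and using Fatou's lemma, we obtain
$$\liminf_{\varepsilon\downarrow0}\varepsilon^{-1/3}\big(1-Q_\varepsilon(\mu_\varepsilon)\big)\ge q_*\bar\Lambda.$$

*Part (b), attainment.* Fix $r\ge1$. At the start of each cell, select the two highest-scoring modes. Let $\nu_\varepsilon$ follow $m_k^{\rm b}$ for this pair, except that it uses a leader whenever the prescribed mode trails by more than $r\varepsilon^{1/3}$.

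The exception creates a new disagreement only when $\mu_\varepsilon^{\rm ap}$ itself trails by more than $r\varepsilon^{1/3}$. On a good cell, (C.4), (C.5) and Lemma C.3 therefore give
$$\Delta(\nu_\varepsilon;I)\le(q_*+\beta)\Lambda(I)+\Theta(I)/r+o_P(1).$$
Since $\nu_\varepsilon$ never trails by more than $r\varepsilon^{1/3}$, on a bad cell (3.1), (C.3) and (C.4) give
$$\Delta(\nu_\varepsilon;I)\le(4r/a_0)L^{\rm act}(I)+\Theta(I)+o_P(1).$$
The total is again uniformly integrable, by Lemma B.1 and (C.3). Take expectations, and pass to the limits in $\varepsilon,n,\eta,\zeta$ and $r$, in this order. The resulting upper bound for $\varepsilon^{-1/3}(1-Q_\varepsilon)$ is $q_*\bar\Lambda$.

It remains to replace $\nu_\varepsilon$ by a strategy. It is progressively measurable in the filtration enlarged by the auxiliary Brownian pasts, so it can be approximated in $dt\otimes d\mathbb P$-measure by adapted step processes. The functional $Q_\varepsilon$ is continuous under this approximation. The auxiliary variables are independent of the market, so some fixed value of them gives at least the average decision quality. This completes the proof. ∎
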